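# UNIFORM $L_p$ ERROR ASYMPTOTICS OF LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Stein's theorem gives the asymptotic mean square error of Latin Hypercube Sampling for a fixed square integrable function. Mathé showed that the convergence is uniform on relatively compact sets, but not on the unit ball. For $1<p<\infty$ we determine the error in $p$-th mean up to a factor $1+O(N^{-\kappa})$, with $\kappa=\kappa(p)>0$, uniformly over all $p$-integrable functions and all dimensions. It is the error of a rule with independent points, adapted to the integrand and applied to the residual from an additive fit. The two error distributions agree to the same relative accuracy in Wasserstein distance. For $p\ge2$ we deduce a characterization of the bounded classes on which Stein's limit is uniform. For $1<p<2$ we characterize the functions for which it holds.

### 1. INTRODUCTION

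Let $\mu$ be Lebesgue measure on $[0,1)^d$. A Monte Carlo rule estimates $\mu(f)=\int f\,d\mu$ by the mean of $f$ over $N$ random points. We write $\tau_N$ for the rule with independent uniform points and $\vartheta_N$ for Latin Hypercube Sampling [13]. The error of either rule is measured by
$$e_p(\vartheta_N,f):=\big(\mathbf E|\vartheta_N(f)-\mu(f)|^p\big)^{1/p},\qquad 1<p<\infty .$$
Other product distributions are covered by composing $f$ with the marginal quantile functions.

Let $Qf$ be the best additive fit to $f$ and put $\Phi(f):=\|f-Qf\|_2$. Stein [19] showed that
$$\lim_{N\to\infty}\sqrt N\,e_2(\vartheta_N,f)=\Phi(f),\qquad f\in L_2. \tag{1}$$
Mathé [12] proved (1) by Hilbert space methods. He also showed that it is uniform on relatively compact subsets of $L_2$, and not uniform on the unit ball.

In fixed dimension, Owen [14] proved asymptotic normality for bounded $f$, and Loh [11] obtained a Berry–Esseen type bound under a third moment condition. Owen [15] found the dimension-free bound $e_2(\vartheta_N,f)^2\le \operatorname{Var}(f)/(N-1)$. For $d=2$ the estimator is a combinatorial sum. Such sums have been studied with regard to normal approximation [3, 6] and, for scores of product form, to other limits [9].

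Our aim is an asymptotic formula which needs no compactness, no bound on the dimension, no finite variance and no normal limit. Theorem 1 states that, for $1<p<\infty$ and $N\ge N_0(p)$,
$$e_p(\vartheta_N,f)=\big(1+O(N^{-\kappa})\big)\,e_p(\tau_{N,m},R_Nf)\qquad\text{for all } d \text{ and all } f\in L_p .$$
Here $R_Nf$ is the residual from the best additive step function, and $\tau_{N,m}$ is an ordinary stratified rule with independent points, whose strata depend on $f$. Both $\kappa$ and the implied constant depend on $p$ only. The same comparison holds for the whole distribution of the error. We do not treat $p=1$, and we make no attempt to optimize $\kappa$.

The main tool is a dimension-free formula for the expectation of a product over the sample (Proposition 3). It rests on a permanent inequality of Carlen, Lieb and Loss [5], in a form due to Roos [17].

Sections 2 and 3 describe the two rules, and Section 4 states the main results. Section 5 identifies the order of the error, and Section 6 its asymptotics. Section 7 treats integrands of infinite variance. Throughout, $p'$ is the exponent dual to $p$. Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$ depend on $p$ only.

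### 2. DESCRIPTION OF LATIN HYPERCUBE SAMPLING

Let $N\ge2$ and $\Delta_k:=[(k-1)/N,k/N)$. Take uniform random permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,N\}$ and uniform random variables $\xi_{l,k}\in\Delta_k$, all independent. Put
$$X_i:=(\xi_{l,\pi_l(i)})_{l=1}^d,\qquad S(f):=\sum_{i=1}^Nf(X_i),\qquad \vartheta_N(f):=S(f)/N .$$
The points are exchangeable and each has law $\mu$. Given the permutations, they are independent and uniform on their cells $\prod_l\Delta_{\pi_l(i)}$. We denote by $P_N$ the conditional expectation with respect to the $N^d$ cells.

Each of the $dN$ *slabs* $s=\{x: x_l\in\Delta_k\}$ contains exactly one sample point. We write $\mu_s(f):=N\int_sf\,d\mu$.

Let $\Pi_kf$ be the sum of the ANOVA components of $f$ of order $k$, so that $Q=\Pi_0+\Pi_1$. The $\Pi_k$ are mutually orthogonal projections in $L_2$. They are defined on $L_1$ and commute with $P_N$. We use the following theorem of Bourgain [4]; see also Kwapień [10]. For $1<p<\infty$ there is $c_p\ge1$, independent of $d$, with
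$$\|\Pi_k\|_{L_p\to L_p}\le c_p^{\,k}\qquad\text{for all }k. \tag{2}$$

The *residual* of $f$ is
$$r=R_Nf:=f-QP_Nf=f-\mu(f)-\sum_s\big(\mu_s(f)-\mu(f)\big)\mathbb 1_s .$$
It satisfies $\mu_s(r)=0$ for every slab. Since $\vartheta_N$ integrates each $\mathbb 1_s$ exactly,
$$\vartheta_N(f)-\mu(f)=S(r)/N .$$

Finally we recall the pairwise correlations; compare [12, 15, 19]. In one coordinate, averaging over the other $N-1$ intervals fixes constants and multiplies centered step functions by $(1-N)^{-1}$. Taking tensor products gives, for $f\in L_p$ and $g\in L_{p'}$,
$$\mathbf Ef(X_1)g(X_2)=\sum_{k\ge0}(1-N)^{-k}\langle \Pi_kP_Nf,g\rangle . \tag{3}$$
As $QP_Nr=0$, it follows that
$$\mathbf E\,S(r)S(g)=N\langle r+\Lambda r,g\rangle,\qquad \Lambda:=(N-1)\sum_{k\ge2}(1-N)^{-k}\Pi_kP_N . \tag{4}$$

### 3. STRATIFIED SAMPLING OF THE RESIDUAL

Put $[g]_a:=N^{1/a}\|g\|_a$. We use the norms which govern sums of independent variables [8, 18]:
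$$\|g\|_{p,N}:=\begin{cases}\max\{[g]_p,[g]_2\},&p\ge2,\\ \inf\{[g_1]_p+[g_2]_2:\ g=g_1+g_2\},&p<2.\end{cases}$$
The norms $\|\cdot\|_{p,N}$ and $\|\cdot\|_{p',N}$ are dual under the pairing $N\langle\cdot,\cdot\rangle$; see [2, Thm. 2.7.1].

Let $q:=\min\{p,2\}$. If $\|g\|_{p,N}\le1$, then
$$N\int\min\{g^2,|g|^q\}\,d\mu\le 8,\qquad N\int_{|g|>1}|g|^p\,d\mu\le8 . \tag{5}$$
This is clear for $p\ge2$. For $p<2$ it follows from $\min\{g^2,|g|^p\}\le4|g_1|^p+4g_2^2$.

Now we define the rule used for comparison. Order the slabs $s_1,s_2,\dots$ so that $\mu_{s_j}(|r|)$ is nonincreasing. For $0\le m<N$ put
$$\omega_m:=\mu_{s_{m+1}}(|r|).$$
Choose any disjoint sets $D_1,\dots,D_m$ of measure $1/N$ with $D_j\supset s_j\setminus(s_1\cup\dots\cup s_{j-1})$, and let $D_0$ be the complement of their union. Two distinct slabs meet in measure at most $N^{-2}$, so
$$\mu(D_j\,\triangle\, s_j)\le 2m/N^2 . \tag{6}$$
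Let $Y_1,\dots,Y_N$ be independent, with $Y_j$ uniform on $D_j$ for $j\le m$ and uniform on $D_0$ for $j>m$. Put
$$S^*(g):=\sum_{j=1}^Ng(Y_j),\qquad \tau_{N,m}(g):=S^*(g)/N .$$
This rule is unbiased, and $\tau_{N,0}=\tau_N$. Only a few slabs can carry much of the residual.

**Lemma 1.** *For $1\le m<N$ we have $\omega_m\le Cm^{-1/2}\|r\|_{p,N}$.*

*Proof.* Let $h:=\mathbb 1_{s_1}+\dots+\mathbb 1_{s_m}$. Grouping the slabs by direction shows that $h$ is a sum of independent indicators with total mean $m/N<1$. Its factorial moments of positive order are therefore at most $m/N$. Hence $[h]_a\le C_am^{1/a}$ for each $a\ge1$, which gives $\|h\|_{p',N}\le C\sqrt m$. By duality, $m\omega_m\le N\langle|r|,h\rangle\le C\sqrt m\,\|r\|_{p,N}$. $\square$

### 4. MAIN RESULTS

For real random variables $U,V$, the Wasserstein distance $W_p(U,V)$ is the infimum of $\|U-V\|_p$ over all couplings of their laws. It dominates $\big|\|U\|_p-\|V\|_p\big|$.

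**Theorem 1.** *Let $1<p<\infty$ and $\kappa:=1/(400p^2)$. There are $C$ and $N_0$, depending only on $p$, such that the following holds for all $d\ge1$, $N\ge N_0$ and $f\in L_p$, with $r=R_Nf$.*

1. *We have $C^{-1}\|r\|_{p,N}\le Ne_p(\vartheta_N,f)\le C\|r\|_{p,N}$.*
2. *For $m=\lfloor N^{1/3}\rfloor$,*
$$W_p\big(\vartheta_N(f)-\mu(f),\ \tau_{N,m}(r)\big)\le CN^{-\kappa}\,e_p(\vartheta_N,f).$$
*In particular, $|e_p(\vartheta_N,f)-e_p(\tau_{N,m},r)|\le CN^{-\kappa}e_p(\vartheta_N,f)$.*
3. *If $r\ne0$, both bounds in assertion 2 hold for $\tau_N$ in place of $\tau_{N,m}$, with $N^{-\kappa}$ replaced by $\big(\omega_0/\|r\|_{p,N}+1/N\big)^\kappa$.*

*Remark 1.* The strata cannot be dropped in assertion 2. Let $f$ equal $1$ and $-1$ on the two halves of $\{x_1\in\Delta_1\}$ obtained by bisecting $\Delta_1$, and let it vanish elsewhere. Then $r=f$ and $|S(r)|=1$. In contrast, $N\tau_N(r)$ converges with all moments to a symmetric compound Poisson variable of variance $1$. The $L_p$ norm of that variable differs from $1$ for every $p\neq2$.

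Let $\gamma_p$ be the $L_p$ norm of a standard normal variable. For $f\in L_2$, orthogonality gives
$$\|R_Nf\|_2^2=\Phi(f)^2+\|(I-P_N)Qf\|_2^2 . \tag{7}$$

**Corollary 1.** *Let $2\le p<\infty$.*

1. *As $N\to\infty$,*
$$\sup_{d\ge1}\ \sup_{\|f\|_p\le1}\big|\sqrt N\,e_p(\vartheta_N,f)-\gamma_p\|R_Nf\|_2\big|\to0 .$$
2. *Fix $d$ and a bounded set $B\subset L_p$. Then $\sqrt N\,e_p(\vartheta_N,f)\to\gamma_p\Phi(f)$ uniformly on $B$ if and only if $QB$ is relatively compact in $L_2$.*

*Remark 2.* For $p=2$ this contains Theorem 1 and Corollary 1 of [12]. In that case assertion 1 is a direct consequence of the known formula (3). Remark 1 of [12] states that uniformity forces $B$ itself to be relatively compact. This needs correction for $d\ge2$, as the unit ball of the kernel of $Q$ shows.

The consequences for $p<2$ are Theorems 2 and 3 in Section 7.

### 5. IDENTIFYING THE ORDER OF THE ERROR

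For complex $v\in L_2$ and $n\ge1$ put
$$\|v\|_{(n)}^2:=\sum_kn^{-k}\|\Pi_kv\|_2^2 .$$
Thus $\|v\|_{(1)}=\|v\|_2$.

**Lemma 2.** *If $n_1,\dots,n_J$ are positive integers with sum at most $N$, then*
$$\Big|\mathbf E\prod_{j=1}^Jv_j(X_j)\Big|\le\prod_{j=1}^J\|v_j\|_{(n_j)} .$$

*Proof.* Conditioning on the permutations, we may replace $v_j$ by $P_Nv_j$ and regard it as a function on $\{1,\dots,N\}^d$. Choose disjoint sets $B_j\subset\{1,\dots,N\}$ with $j\in B_j$ and $|B_j|=n_j$. Let $G_j$ be the mean of $v_j$ over $\pi_1(B_j)\times\dots\times\pi_d(B_j)$. Given all the sets $\pi_l(B_j)$, the points $(\pi_l(j))_l$ are independent and uniform on these products. Hence the expectation in question equals $\mathbf E\prod_jG_j$.

Two independent picks from $\pi_l(B_j)$ coincide with probability $1/n_j$. Otherwise they form a uniform pair of distinct indices. So, as in (3),
$$\mathbf E|G_j|^2=\sum_k\theta_j^k\|\Pi_kv_j\|_2^2,\qquad \theta_j=\frac1{n_j}-\frac{n_j-1}{n_j(N-1)}\in\Big[0,\frac1{n_j}\Big].$$

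It remains to show that $\mathbf E\prod_j|G_j|\le\prod_j(\mathbf E|G_j|^2)^{1/2}$. This is known (see [17, Thm. 2.1]); we include the semigroup argument of [1, 5]. On the product of $d$ symmetric groups let
$$LF(\pi):=\sum_\tau\big(F(\pi\tau)-F(\pi)\big),$$
where $\tau$ runs over the transpositions of the single factors. This set is invariant under conjugation, so $\pi\tau$ may be replaced by $\tau\pi$ in the sum. Therefore, for $\epsilon>0$, the function $F_j:=e^{tL}(|G_j|^2+\epsilon)$ depends only on the restrictions of the $\pi_l$ to $B_j$.

For fixed $\tau$, at most two of the ratios $\rho_j:=F_j(\pi\tau)/F_j(\pi)$ differ from $1$. The inequality between arithmetic and geometric means gives $\frac12\sum_j(\rho_j-1)\ge\prod_j\sqrt{\rho_j}-1$. Thus $W:=\prod_j\sqrt{F_j}$ satisfies $\partial_tW\ge LW$, and $\mathbf EW$ is nondecreasing in $t$. Let $t\to\infty$ and then $\epsilon\to0$. $\square$

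We record two properties shared by $S$ and $S^*$. First, for bounded real $g$,
$$\mathbf Ee^{S(g)}\le\exp\Big(\frac N2\int(e^{2g}-1)\,d\mu\Big). \tag{8}$$
For $S$ this follows from Lemma 2 with all $n_j=1$. For $S^*$ it follows from the Cauchy–Schwarz inequality and independence.

Second, let $K$ be the number of sample points in a set $A$, and let $\lambda=N\mu(A)$. Then
$$\mathbf EK(K-1)\le\lambda^2+2\lambda/N . \tag{9}$$
For the $X_i$, apply (3) to $\mathbb 1_A$ and drop the odd terms. For the $Y_i$, use independence.

The next proof uses the truncation method of Fuk and Nagaev [7].

**Proposition 1.** *Let $\mu(g)=0$ and $\|g\|_{p,N}\le1$. Put $g^y:=g\mathbb 1_{\{|g|\le y\}}$. Then*
$$P\big(|S(g^y)|>4py\big)\le Cy^{-2p}\quad(y\ge1),\qquad\text{and}\qquad\|S(g)\|_p\le C .$$
*The same holds for $S^*$.*

*Proof.* By (5), $N|\mu(g^y)|\le8$ and $[g^y]_2^2\le8y$. For $t\ge0$ and $|x|\le y$ we have $e^{2tx}-1\le2tx+x^2y^{-2}e^{2ty}$. With $t=(\log y)/(2y)$, inequality (8) therefore gives $\mathbf Ee^{\pm tS(g^y)}\le C$. Markov's inequality yields the first claim.

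Put $\lambda(y):=N\mu(|g|>y)$. By (5),
$$\lambda(y)\le8y^{-p}\quad(y\ge1),\qquad\int_1^\infty y^{p-1}\lambda(y)\,dy\le8 . \tag{10}$$
The second claim follows by integrating $P(|S(g)|>4py)\le\lambda(y)+Cy^{-2p}$. $\square$

**Proposition 2.** *Assertion 1 of Theorem 1 holds. Moreover, $Ne_p(\tau_N,g)$ lies between $C^{-1}\|g\|_{p,N}$ and $C\|g\|_{p,N}$ whenever $\mu(g)=0$.*

*Proof.* The upper bounds are in Proposition 1. For the lower bound take $h\in L_{p'}$. By (4), $\mathbf ES(r)=0$, and Proposition 1 for the exponent $p'$,
$$N|\langle r+\Lambda r,h\rangle|=\big|\mathbf E\,S(r)S(h-\mu(h))\big|\le C\|S(r)\|_p\,\|h\|_{p',N}.$$
By duality, $\|r+\Lambda r\|_{p,N}\le C\|S(r)\|_p$.

By (2), the norm of $\Lambda$ on $L_p$ and on $L_2$ is at most $\sum_{k\ge2}(N-1)^{1-k}c_p^k$. This is at most $1/2$ for $N\ge N_0(p)$. The same bound then holds for $\|\cdot\|_{p,N}$, and so $\|r\|_{p,N}\le C\|S(r)\|_p$. For $\tau_N$ the argument applies with $\Lambda=0$. $\square$

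### 6. ERROR ANALYSIS OF LATIN HYPERCUBE SAMPLING

The remaining assertions of Theorem 1 follow from three propositions. The first says that, in a product over the sample, a nearly constant function acts only through its slab means.

**Proposition 3.** *Let $\phi\in L_2$ be complex, with $\mu(\phi)=1$ and $\sigma:=\|\phi-1\|_2\le1$. Then, with an absolute constant $C$,*
$$\Big|\mathbf E\prod_{i=1}^N\phi(X_i)-\prod_s\mu_s(\phi)\Big|\le C(\sigma+N\sigma^3)\,e^{N\sigma^2/2}.$$

The expectation is a normalized multidimensional permanent. For matrices, the approximation of permanents by the product of the column means is studied in [16]. Here the means in all directions enter.

In the next two propositions $r=R_Nf$ is normalized by $\|r\|_{p,N}=1$. We take $N\ge3$ and $0\le m\le N^{1/3}$, and write
$$S:=S(r),\qquad S^*:=S^*(r),\qquad \eta:=\omega_m+(m+1)^2/N .$$

**Proposition 4.** *For $T\ge1$ and $|t|\le T$,*
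$$|\mathbf Ee^{itS}-\mathbf Ee^{itS^*}|\le CT^3\eta^{1/4}.$$

**Proposition 5.** *Let $M\ge1$. Let $g$ be locally absolutely continuous, vanish on $[-M,M]$, and satisfy $|g'(x)|\le|x|^{p-1}$. Then*
$$\Big|\mathbf Eg(S)-N\int g(r)\,d\mu\Big|\le C\big(M^{-1/2}+N^{-1/p}\big).$$
*The same holds for $S^*$.*

*Proof of Proposition 3.* We may assume $\phi=P_N\phi$ and $\sigma>0$. Write $\Pi_1\phi=\sum_lu_l(x_l)$ with centered $u_l$, and put $\psi:=\prod_l(1+u_l(x_l))$. Since each slab contains one point,
$$\prod_i\psi(X_i)=\prod_s\mu_s(\phi)$$
holds identically. From $\sum_l\|u_l\|_2^2\le\sigma^2\le1$ we get
$$\|\phi\|_2,\ \|\psi\|_2\le e^{\sigma^2/2},\qquad \|\phi-1\|_2,\ \|\psi-1\|_2\le\sqrt2\,\sigma .$$
The difference $w:=\phi-\psi$ satisfies $Qw=0$ and $\|w\|_2\le3\sigma$.

By telescoping and exchangeability, the quantity to be estimated is a sum of $N$ terms of the form
$$\mathbf E\Big[w(X_N)\prod_{i<N}\phi_i(X_i)\Big],\qquad\phi_i\in\{\phi,\psi\}. \tag{11}$$
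Let $n:=\lfloor\min\{N/2,\sigma^{-2}\}\rfloor\ge1$. For $i\le2n-1$ write $\phi_i=1+(\phi_i-1)$ and expand the product.

Consider a resulting term with $j$ factors $\phi_i-1$. We apply Lemma 2 with the following block sizes. Each of the $N-2n$ unexpanded factors gets size $1$. Each of the other $j+1$ factors, including $w$, gets size
$$n':=\lfloor2n/(j+1)\rfloor\ge n/(j+1).$$
Since $Qw=0$ and $\mu(\phi_i-1)=0$,
$$\|w\|_{(n')}\le3\sigma/n',\qquad\|\phi_i-1\|_{(n')}\le\sigma\sqrt{2/n'} .$$
There are at most $(2n)^j/j!$ such terms. Hence the modulus of (11) is at most
$$\frac{3\sigma}{n}\,e^{N\sigma^2/2}\sum_{j\ge0}\frac{(j+1)^{1+j/2}}{j!}\,(8n\sigma^2)^{j/2}.$$
The series is bounded by an absolute constant, because $n\sigma^2\le1$. Finally, $N\sigma/n\le4\sigma+2N\sigma^3$. $\square$

*Proof of Proposition 4.* Put $\varepsilon:=T^3\eta^{1/4}$. We may assume that $\varepsilon$ is below a small constant depending on $p$, since otherwise the claim is trivial. Then $\eta\le1$ and $T\le\eta^{-1/12}$. Consequently $T^3/\sqrt N$, $T^4/N$, $m^2/N$ and $mT^2/N$ are all $O(\varepsilon)$.

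Let $u:=e^{itr}-1$ and $v:=u-itr$. Then $|u|\le2T\min\{1,|r|\}$ and $|v|\le2T^2\min\{r^2,|r|\}$. By (5),
$$[u]_2\le CT,\qquad[v]_\alpha\le CT^2\quad(1\le\alpha\le q).$$
Put $u_0:=\mu(u)$ and $a_s:=\mu_s(u)-u_0$. All slab means of $r$ vanish, so $u_0=\mu(v)$ and $a_s=\mu_s(v)-\mu(v)$. Thus
$$|u_0|\le CT^2/N,\qquad\sum_sa_s=0,\qquad\sum_s|a_s|^2=[\Pi_1P_Nu]_2^2\le CT^2 .$$

*Step 1: the light slabs.* Let $H:=\{s_1,\dots,s_m\}$ and $A^2:=\sum_{s\notin H}|a_s|^2$. We show that $A^2=O(\varepsilon)$. First,
$$\delta:=\max_{s\notin H}|a_s|\le T\omega_m+CT^2/N\le CT\eta^{1/2}.$$
The function $h:=\sum_{s\notin H}\overline{a_s}\,(\mathbb 1_s-1/N)$ satisfies $A^2=N\int vh\,d\mu$. It is a sum of independent centered functions $h_l(x_l)$ with $|h_l|\le2\delta$ and $\sum_l\|h_l\|_2^2\le A^2/N$.

Let $\alpha:=\min\{p,4/3\}$, so that $\alpha'\ge4$. Rosenthal's inequality [18] gives
$$[h]_{\alpha'}^{\alpha'}\le CN\Big(\sum_l\|h_l\|_{\alpha'}^{\alpha'}+\Big(\sum_l\|h_l\|_2^2\Big)^{\alpha'/2}\Big)\le C\big(\delta^{\alpha'-2}A^2+N^{1-\alpha'/2}A^{\alpha'}\big).$$
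Using $A\le CT$ and $1/N\le\eta$, we obtain $[h]_{\alpha'}\le CT\eta^{1/2-1/\alpha'}\le CT\eta^{1/4}$. By Hölder's inequality, $A^2\le[v]_\alpha[h]_{\alpha'}\le C\varepsilon$.

*Step 2: the Latin hypercube.* Let $z:=1+u_0$, so that $|z|\ge1/2$. We apply Proposition 3 to $\phi=e^{itr}/z$. Here $\sigma\le CT/\sqrt N\le1$ and $|z|^{-2}=1+\sigma^2$. Therefore $|z|^Ne^{N\sigma^2/2}\le e^{N\sigma^4/4}\le C$, and
$$\mathbf Ee^{itS}=z^N\prod_s(1+a_s/z)+O(\varepsilon).$$
For $s\notin H$ we have $|a_s/z|\le2\delta\le1/2$. Step 1 and $\sum_sa_s=0$ then give
$$\prod_{s\notin H}(1+a_s/z)=\exp\Big(-\sum_{s\in H}a_s/z+O(\varepsilon)\Big).$$
Further,
$$z+a_s=1+\mu_s(u),\qquad z^{N-m}=e^{(N-m)u_0+O(\varepsilon)},\qquad\sum_{s\in H}a_s/z=\sum_{s\in H}\mu_s(u)-mu_0+O(\varepsilon).$$
With $\Gamma:=Nu_0-\sum_{s\in H}\mu_s(u)$ we arrive at
$$\mathbf Ee^{itS}=e^{\Gamma+O(\varepsilon)}\prod_{s\in H}\big(1+\mu_s(u)\big)+O(\varepsilon). \tag{12}$$

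*Step 3: the stratified rule.* Put $b_j:=N\int_{D_j}u\,d\mu$ for $0\le j\le m$. By independence,
$$\mathbf Ee^{itS^*}=\Big(1+\frac{b_0}{N-m}\Big)^{N-m}\prod_{j=1}^m(1+b_j). \tag{13}$$
By (6), $|b_j-\mu_{s_j}(u)|\le4m/N$ for $j\ge1$. Hence $b_0=\Gamma+O(\varepsilon)$.

The numbers $1+b_j$ for $j\ge1$, $1+\mu_s(u)$ and $1+b_0/(N-m)$ are averages of $e^{itr}$, so they have modulus at most $1$. Therefore the products over the strata in (12) and (13) differ by at most $4m^2/N$. Also $\operatorname{Re}b_0\le0$ and $|b_0|\le CT^2+2m$. So the first factor in (13) differs from $e^{b_0}$ by at most $|b_0|^2/(N-m)=O(\varepsilon)$, and $e^{\Gamma+O(\varepsilon)}=e^{b_0}+O(\varepsilon)$. Comparing (12) and (13) finishes the proof. $\square$

*Proof of Proposition 5.* We use only unbiasedness, (9) and Proposition 1, so the proof applies to both sums. Let $K_y$ be the number of sample points with $|r|>y$. Its mean $\lambda(y)$ satisfies (10). Let $Z$ be a summand of $S$ of largest modulus, and put $S^\circ:=S-Z$.

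If $K_y\le1$, then $|S^\circ|\le|S(r^y)|+y$. By Proposition 1, (9) and (10), for $y\ge1$,
$$P\big(|S^\circ|>(4p+1)y\big)\le Cy^{-2p}+2\lambda(y)/N .$$
The variable $U:=\max\{|S|,|Z|\}$ satisfies $\|U\|_p\le C$, by Proposition 1 and (5). Hence $P(U>M)\le CM^{-p}$. We use this bound for $y\le\sqrt M$ and the preceding one for $y>\sqrt M$. Integration gives
$$\mathbf E|S^\circ|^p\mathbb 1_{\{U>M\}}\le C\big(M^{-p/2}+1/N\big).$$
Since $|g(S)-g(Z)|\le|S^\circ|\,U^{p-1}\mathbb 1_{\{U>M\}}$, Hölder's inequality yields
$$\mathbf E|g(S)-g(Z)|\le C\big(M^{-1/2}+N^{-1/p}\big).$$

Finally, $|g(x)|\le\int_M^\infty y^{p-1}\mathbb 1_{\{|x|>y\}}\,dy$. Summing over all summands other than $Z$, we get
$$|S(g\circ r)-g(Z)|\le\int_M^\infty y^{p-1}(K_y-1)_+\,dy .$$
By (9) and (10), the right side has mean at most $C(M^{-p}+1/N)$. As $\mathbf ES(g\circ r)=N\int g(r)\,d\mu$, the proof is complete. $\square$

*Proof of Theorem 1.* Assertion 1 is Proposition 2. For the others, the case $r=0$ is trivial, so we normalize $\|r\|_{p,N}=1$. We show that
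$$W_p(S,S^*)\le C\eta^{1/(64p^2)}. \tag{14}$$
By Proposition 1 we may assume $\eta\le1$.

Let $F$ and $F^*$ be the distribution functions of $S$ and $S^*$. The quantile coupling and the elementary inequality $|x-y|^p\le p2^{p-1}\big|\int_x^y|t|^{p-1}dt\big|$ give
$$W_p(S,S^*)^p\le C\int|x|^{p-1}|F(x)-F^*(x)|\,dx . \tag{15}$$
Put $M:=\eta^{-1/(32p)}$ and $T:=M^p$. Apply Proposition 5 to both sums, with $g'(x)=|x|^{p-1}\operatorname{sign}(F^*(x)-F(x))$ for $|x|>M$. This bounds the part of the integral over $|x|>M$ by $C(M^{-1/2}+N^{-1/p})$.

For the part over $|x|\le M$ we smooth. Fix an independent integrable random variable $V$ whose characteristic function vanishes outside $[-1,1]$. Let $F_T$ and $F_T^*$ be the distribution functions of $S+V/T$ and $S^*+V/T$. They differ from $F$ and $F^*$ by at most $\mathbf E|V|/T$ in $L_1(\mathbb R)$.

The difference $\Delta(t)$ of the characteristic functions of $S$ and $S^*$ is at most $C|t|$ in modulus. Taking the geometric mean with the bound of Proposition 4 gives $|\Delta(t)|\le C|t|^{1/2}T^{3/2}\eta^{1/8}$ for $|t|\le T$. By Fourier inversion,
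$$\sup_x|F_T(x)-F_T^*(x)|\le\frac1{2\pi}\int_{-T}^T\frac{|\Delta(t)|}{|t|}\,dt\le CT^2\eta^{1/8}.$$
So this part of (15) is at most $C(M^{p-1}/T+M^pT^2\eta^{1/8})\le C/M$. Altogether (15) is at most $C\eta^{1/(64p)}$, which proves (14).

By assertion 1, $\|S\|_p\ge1/C$. The choice $m=0$ in (14) now gives assertion 3. For $m=\lfloor N^{1/3}\rfloor$, Lemma 1 shows that $\eta\le CN^{-1/6}$, and assertion 2 follows. $\square$

*Proof of Corollary 1.* For $p=2$, formula (4) gives
$$\big|Ne_2(\vartheta_N,f)^2-\|r\|_2^2\big|\le\Phi(f)^2/(N-1),$$
which implies assertion 1.

Let $p>2$, and take any sequence $f_N$ with $\|f_N\|_p\le1$, in any dimensions. By (2), the residuals $r_N:=R_Nf_N$ are bounded in $L_p$. It suffices to consider a subsequence along which $\|r_N\|_2\to c$. Then $\|r_N\|_{p,N}/\sqrt N\to c$. If $c=0$, the claim follows from Theorem 1(1).

If $c>0$, then $\omega_0\le N^{1/p}\|r_N\|_p=o(\sqrt N)$. By Theorem 1(3) we may pass to $\tau_N(r_N)$. Since $N^{1-p/2}\|r_N\|_p^p\to0$, Lyapunov's theorem shows that $\sqrt N\,\tau_N(r_N)$ converges in law to $N(0,c^2)$. Its $p$-th absolute powers are uniformly integrable, by Proposition 5 with $g(x)=(|x|^p-M^p)_+/p$. Hence $\sqrt N\,e_p(\tau_N,r_N)\to\gamma_pc$, which proves assertion 1.

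By assertion 1 and (7), uniformity on $B$ is equivalent to $\sup_{f\in B}\|(I-P_N)Qf\|_2\to0$. The $P_N$ are contractions of finite rank which converge strongly to $I$, and $QB$ is bounded in $L_2$. So this holds exactly when $QB$ is relatively compact. $\square$

### 7. INTEGRATION OF FUNCTIONS WITH INFINITE VARIANCE

In this section $d$ and $f\in L_p$ are fixed. Put
$$\rho:=(I-Q)f,\qquad h_N:=(I-P_N)Qf,$$
so that $R_Nf=\rho+h_N$. We allow $\Phi(f)=\|\rho\|_2$ to be infinite.

We need two facts about the norms. First, the definition gives $\|g\|_{p,N}\ge\sqrt N\|g\|_q$. Second, for $p<2$,
$$g_N\to g\ \text{in }L_p\ \text{ and }\ g\notin L_2\quad\Longrightarrow\quad\|g_N\|_{p,N}/\sqrt N\to\infty . \tag{16}$$
Otherwise, along a subsequence, $g_N$ would be the sum of a null sequence in $L_p$ and a bounded sequence in $L_2$. Fatou's lemma would then give $g\in L_2$.

We first determine exactly when Stein's limit holds for $p<2$.

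**Theorem 2.** *Let $1<p<2$ and $f\in L_p$. Then*
$$\liminf_{N\to\infty}\sqrt N\,e_p(\vartheta_N,f)\ge\gamma_p\Phi(f).$$
*If $\Phi(f)<\infty$, then $\sqrt N\,e_p(\vartheta_N,f)\to\gamma_p\Phi(f)$ if and only if $\|h_N\|_{p,N}=o(\sqrt N)$.*

*Proof.* If $\Phi(f)=\infty$, apply (16) to $R_Nf$ and use Theorem 1(1).

Now let $\rho\in L_2$ and write $\Phi=\Phi(f)$. Let $G$ be a standard normal variable, independent of the sample. We claim that $S(\rho)/\sqrt N\to\Phi G$ in $W_p$. This is trivial for $\rho=0$. Otherwise $R_N\rho=\rho$ and
$$\max_s\mu_s(|\rho|)\le\sqrt N\max_s\|\rho\mathbb 1_s\|_2=o(\sqrt N).$$
So the claim follows from Theorem 1(3) and the classical central limit theorem.

By Proposition 1, $\|S(\rho-P_N\rho)\|_p=o(\sqrt N)$. The sum $S(P_N\rho)$ depends only on the permutations. Since $h_N$ is additive, $V_N:=S(h_N)/\sqrt N$ depends only on the $\xi_{l,k}$. The two are therefore independent, and
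$$\sqrt N\,e_p(\vartheta_N,f)=\|\Phi G+V_N\|_p+o(1).$$
The function $y\mapsto\mathbf E|\Phi G+y|^p-\mathbf E|\Phi G|^p$ is even, strictly convex, zero at the origin, and asymptotic to $|y|^p$. It is thus nonnegative, and for each $\epsilon>0$ it dominates a positive multiple of $|y|^p$ on $|y|\ge\epsilon$. This gives the lower bound. It also shows that the limit equals $\gamma_p\Phi$ exactly when $\|V_N\|_p\to0$. By Theorem 1(1), applied to $Qf$, this means $\|h_N\|_{p,N}=o(\sqrt N)$. $\square$

The condition holds for every $f\in L_2$, but also for other functions. An example is $f(x)=g(x_1)+f_0(x)$ with $f_0\in L_2$ and $g(t)=(t\log(e/t))^{-1/2}$. The part of $g-P_Ng$ on $\Delta_1$ has $[\cdot]_p$-norm $O(\sqrt{N/\log N})$. By monotonicity, the rest has $[\cdot]_2$-norm at most $g(1/N)=o(\sqrt N)$.

Written as a comparison of two rules, Stein's theorem remains true when the residual has infinite variance, provided the marginals of $|f|$ are square integrable.

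**Theorem 3.** *Let $1<p<\infty$. Suppose that $f\in L_p$ is not additive and that $\mathbf E(|f|\mid x_l)\in L_2$ for each $l$. Then*
$$\lim_{N\to\infty}\frac{e_p(\vartheta_N,f)}{e_p(\tau_N,(I-Q)f)}=1 .$$
*If in addition $f\notin L_2$, then also $e_p(\vartheta_N,f)/e_p(\tau_N,f)\to1$.*

*Proof.* The assumptions give $Qf\in L_{\max\{p,2\}}$, so $\|h_N\|_{p,N}=o(\sqrt N)$. On the other hand, $\|\rho\|_{p,N}\ge\sqrt N\|\rho\|_q$ and $\rho\neq0$. Hence $\|R_Nf\|_{p,N}$ is at least of order $\sqrt N$. By Proposition 2, $e_p(\tau_N,R_Nf)/e_p(\tau_N,\rho)\to1$.

For a slab $s=\{x_l\in\Delta_k\}$,
$$\mu_s(|R_Nf|)\le2\mu_s(|f|)+2d\|f\|_1\le2\sqrt N\,\big\|\mathbb 1_s\,\mathbf E(|f|\mid x_l)\big\|_2+2d\|f\|_1 .$$
This is $o(\sqrt N)$ uniformly in $s$. Theorem 1(3) now gives the first claim.

If $f\notin L_2$, then $p<2$ and $\rho\notin L_2$. By (16) and Proposition 2, $\sqrt N\,e_p(\tau_N,\rho)\to\infty$. Since $\sqrt N\,e_p(\tau_N,Qf)$ stays bounded, the second claim follows. $\square$

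For example, let $f(x)=|x|^{-\beta}$ with $d\ge2$ and $d/2\le\beta<d-1/2$, and let $1<p<d/\beta$. Then Latin Hypercube Sampling has asymptotically the same error as independent sampling, constant included.
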